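# A Sharp 1/T Barrier for Knowledge-aided Federated Learning with Non-interpolating Models and Monotone Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowledge-aided federated learning (KFL) lets devices with different models cooperate by exchanging class averages of their features. Its known convergence bound is a geometric term plus an error floor. We determine how far this bound can be improved when the local models cannot fit their labels exactly. We consider affine predictors, and feature extractors of any depth that end in a linear or ReLU layer and satisfy boundedness and gradient conditions. For small constant learning rates and monotone scheduled class volumes, we prove that the excess training loss cannot stay below an explicit multiple of $1/n$, where $n$ counts local steps. The same holds with high probability for random device sets of monotone size over equal class shards. For the square loss with two balanced classes per device, some device $k$ exceeds $(1-\delta)\lambda F_k^*/(4\eta_v n)$. Here $\lambda$ is the knowledge weight, $\eta_v$ is the predictor's learning rate, and $F_k^*\in(0,1/2)$ is the optimal local loss. With one local step per round and monotone class volumes, this happens infinitely often. In the other cases we prove it over finite windows that lengthen as the learning rates decrease. A matching construction shows that the constant $1/4$ is optimal. Finally, we give a two-device instance in which full participation is subject to the barrier, while alternating between the devices converges linearly from an open set of initial models.

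## I. Introduction

Uploading a neural network in every round is expensive for a wireless device, and networks with different architectures cannot be averaged. The KFL framework of Chen, Yi, Liu, and Nallanathan [1] avoids both difficulties. Each device splits its model into a feature extractor and a predictor. It uploads the average feature of each class, called *knowledge*, and pulls the feature of every sample towards the aggregated average. Theorem 1 of [1] bounds the excess training loss by a geometric term plus a floor that depends on the schedule. This leaves two questions. 1) *Achievable rate:* Could a sharper analysis remove the floor, or replace it with a rapidly decaying term? 2) *Value of scheduling:* Does scheduling more data, or scheduling it earlier, lead to a fast rate?

Both answers depend on one design choice in KFL: the knowledge loss acts on the extractor but not on the predictor. Halving all features and knowledge while doubling the predictor matrices preserves every prediction and divides the knowledge loss by four. Training therefore keeps pushing the predictors outwards. A predictor moves only when the empirical loss has a nonzero gradient, so this drift requires a persistent excess loss. We compute how much.

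### A. Related Works

Class averages were exchanged earlier in FedProto [2], whose regularizer is stated as a distance between local and global averages. KFL penalizes each sample, as the center loss [3] does. The authors of [3] noted that this penalty, used alone, drives features to zero. FedTGP [4] observed that averaging heterogeneous prototypes shrinks their margins. More recent works study harmful alignment in early rounds [5] and the cost of forcing a common feature basis [6]. On temporal scheduling, [7] found experimentally that late participation helps federated averaging, whereas [1] recommends early participation for KFL. The convergence results in [1], [2] are upper bounds under uniform smoothness. We know of no earlier lower bound on the convergence rate of this knowledge-aided update.

Our starting point is the conservation of differences between squared layer norms under gradient flow, proved by Du, Hu, and Lee [8]. Kunin et al. [9] described how weight decay and finite steps break such laws. Scale growth up to the stability threshold of gradient descent [10] was recently studied for linear autoencoders [11]. We use the same symmetry, but the penalty in KFL has a moving target set by other devices. Its effect on the conservation law has no fixed sign and depends on the schedule.

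### B. Motivations and Contributions

KFL lets devices choose their own architectures, so a useful lower bound should cover a whole class of architectures. Our contributions are as follows.

- We prove a $1/n$ lower bound for non-interpolating models under Assumptions 1–3 and the monotone schedules of Section II-C (Theorem 1). It covers the square and cross-entropy losses. With several local steps per round or random scheduling, it applies to windows of up to order $\eta_v^{-1}\eta_u^{-4}$ steps, where $\eta_u$ is the extractor's learning rate.
- We show that the descent inequality used in [1] forces the predictors to grow, as long as the predictions vary within classes (Proposition 1).
- For the square loss on balanced two-class devices with a common Bayes loss, we construct extractors that attain the lower bound, including its constant (Theorem 2).
- We show that the restriction on schedules cannot be dropped. On one instance, scheduling half of the data in each round gives local linear convergence (Theorem 3).

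### C. Organization and Notations

Section II describes the system, Section III gives the lower bound, and Section IV gives the two constructions. Section V concludes, and the proofs are in the Appendix. We write $|\cdot|$ for the Euclidean or Frobenius norm. A superscript $+$ denotes the value after one local step, and $\Delta$ denotes the change in that step.

## II. System Model and Learning Mechanism

### A. Local Models and Loss Functions

There are $K$ devices and $C$ classes. Device $k$ holds $D_k$ samples $(x,y)$, of which $D_{k,c}$ belong to class $c$. Let $D=\sum_kD_k$, $\pi_k=D_k/D$, and $\pi_{k,c}=D_{k,c}/D$. For functions on these samples, $\langle f,g\rangle_k$ is the sample average of $\langle f,g\rangle$, and $\|\cdot\|_k$ is the associated norm. We identify a family $\Omega=(\Omega_c)$ with the function $(x,y)\mapsto\Omega_y$. The *within-class variance* of $f$ is
$$W_k(f)=\min_\Omega\|f-\Omega\|_k^2 .$$

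Device $k$ has an extractor $h=h_k(\cdot;u)$ and a predictor $v=(V,b)$, with output $f=Vh+b$. In particular,
$$W_k(f)\le |V|^2\,W_k(h).\tag{1}$$
The empirical loss $F_k(u,v)$ averages either the softmax cross-entropy or half the squared distance to a fixed target for each class. Both losses are convex and $1$-smooth in the output. Define
$$F_k^*=\inf_{u,v}F_k(u,v),\qquad \mathcal E_k=F_k-F_k^* .$$
Let $F_k^0$ be the infimum of the loss over constant outputs. The *Bayes loss* is its infimum over all functions of $x$. Limited model capacity and conflicting labels can each cause $F_k^*>0$.

### B. Learning Mechanism

We study Algorithm 1 of [1], with $\lambda>0$ and constant learning rates $\eta_u,\eta_v\in(0,1]$. In round $t$, each device in a nonempty set $S_t$ receives the knowledge $\Omega_t$ and takes $\tau$ steps
$$\Delta u=-\eta_u(\nabla_uF_k+\lambda\nabla L_k),\qquad \Delta v=-\eta_v\nabla_vF_k,\qquad L_k=\tfrac12\|h-\Omega_t\|_k^2 .\tag{2}$$
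It then uploads the class means $\Omega_{k,c,t+1}$ of its updated features. The server computes
$$\Omega_{c,t+1}=\frac1{\nu_{c,t}}\sum_{k\in S_t}\pi_{k,c}\,\Omega_{k,c,t+1},\qquad \nu_{c,t}=\sum_{k\in S_t}\pi_{k,c},\tag{3}$$
and keeps the old value if $\nu_{c,t}=0$. Unscheduled devices do not change.

Let $\mathcal E_{k,n}$ be the excess loss of device $k$ after $n$ of its own local steps. In the cost model of [1], $n$ is proportional to that device's computation energy. Under full participation, $T$ rounds give $n=\tau T$, and $\bar{\mathcal E}_n=\sum_k\pi_k\mathcal E_{k,n}$ is the global gap bounded in [1].

### C. Scheduling Patterns

We consider two families of schedules.

**(S1)** For each class $c$, the volume $\nu_{c,t}$ is monotone in $t$. Subject to this, the selection may depend arbitrarily on channels, energy, and models.

**(S2)** The set $S_t$ is uniformly random, independent of the past, with a prescribed size that is monotone in $t$. All devices that hold a given class hold equally many of its samples.

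Full participation satisfies (S1). Family (S2) models the uniform, ascending, and descending patterns compared in [1].

## III. Convergence Lower Bound

### A. Assumptions

Under (S2), the following assumptions are required for every realization.

**Assumption 1.** The extractor weights split as $u=(A,\theta)$, with $h_k(x;sA,\theta)=s\,h_k(x;A,\theta)$ for all $s>0$.

This holds if the last extractor layer is linear or ReLU, with its bias included in $A$. At ReLU kinks we use the Jacobian $J$ given by backpropagation. We need only the identity $J(A,0)=h$, which remains valid there.

**Assumption 2.** Along the run, all feature vectors and all initial knowledge vectors have norm at most $\varsigma$. The Jacobian of $u\mapsto h$ has norm at most $\vartheta$ with respect to $\|\cdot\|_k$, and $\|h^+-h\|_k\le\vartheta|\Delta u|$.

This is Assumption 3 of [1], required only along the run. It places no bound on the predictor.

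**Assumption 3.** Along the run, $|\nabla_uF_k|^2\le2\Lambda(1+|v|^2)\,\mathcal E_k$ for a constant $\Lambda$.

This holds if $F_k(\cdot,v)$ is $\Lambda(1+|v|^2)$-smooth, as it is for a linear layer on a frozen backbone. It also holds, even for nonsmooth extractors, whenever $F_k^*$ equals the Bayes loss. To see this, let $g(x)$ be the loss gradient in the output, averaged over the samples with input $x$. Replacing $f$ by $f-g$ lowers the loss by at least $\|g\|_k^2/2$. Hence $|\nabla_uF_k|^2\le\vartheta^2|V|^2\|g\|_k^2\le2\vartheta^2|V|^2\mathcal E_k$.

The lower bound involves two constants for each device. We fix $w_k\ge0$ and $B_k>0$ such that, uniformly over its models as $\mathcal E_k\to0$,
$$W_k(f)\ge w_k-o(1),\qquad -\langle v,\nabla_vF_k\rangle\le(B_k+o(1))\sqrt{2\mathcal E_k}.\tag{4}$$
Our precise non-interpolation condition is $w_k>0$: nearly optimal predictions must vary within a class.

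**Lemma 1.** *Constants satisfying (4) always exist. One can take $w_k>0$ in each of the following cases.*

1. *The device holds two classes and $0<F_k^*<F_k^0$.*
2. *The loss is cross-entropy or uses one-hot targets, $F_k^*$ is the Bayes loss, and some class contains two inputs with different empirical label distributions.*
3. *The device holds two equally large classes, uses the square loss with targets $\pm1$, and has $0<F_k^*<1/2$. Here one can take*
$$B_k^2=1-2F_k^*,\qquad w_k=2F_k^*(1-2F_k^*).$$

*Proof:* See Appendix A.

### B. Balance between Extractors and Predictors

Let $\sum'$ denote the sum over all local steps in rounds $0,\dots,T-1$, where a step of device $k$ has weight $\pi_k$. Within this sum, $h$ is the feature map before the step and $\hat h$ is the device's feature map at the end of that round. Define
$$I_t=\sum_c\sum_{k\in S_t}\pi_{k,c}\big(|\Omega_{c,t}|^2-|\Omega_{k,c,t+1}|^2\big).$$
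The next lemma shows that accumulated knowledge loss turns into predictor norm.

**Lemma 2.** *Under Assumptions 1 and 2, every schedule satisfies*
$$\begin{aligned}\frac\lambda2{\sum}'\big(\|h-\Omega_t\|_k^2+W_k(\hat h)\big)\le{}&\sum_k\pi_k\Big(\frac{|V_{k}^{\rm end}|^2}{2\eta_v}+\frac{|A_{k}^{\rm start}|^2}{2\eta_u}\Big)+\frac{\lambda\varsigma^2}2+\frac{\lambda\tau}2\sum_{t<T}I_t\\&+{\sum}'\Big(\frac{|\Delta u|^2}{2\eta_u}+\lambda(\tau-1)\varsigma\vartheta|\Delta u|\Big).\end{aligned}\tag{5}$$

*Proof:* See Appendix B.

A schedule could offset this effect through the terms $I_t$. For our two families, these terms are controlled as follows.

**Lemma 3.** *Let Assumption 2 hold. Under (S1), $\sum_{t<T}I_t\le\varsigma^2$. Under (S2),*
$$\sum_{t<T}I_t\le K\varsigma^2+2K\varsigma\vartheta{\sum}'|\Delta u|+M_T,$$
*where $M_T$ is a martingale with $M_0=0$ and increments of absolute value at most $\varsigma^2$.*

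*Proof:* See Appendix C.

### C. The Lower Bound

A *window* has a starting round $t_0$ and a length parameter $\sigma$, fixed at its start. It ends with the first round after which some device has taken at least $\sigma/\eta_v$ steps since $t_0$. Evaluate
$$Z=1+\max_k\Big\{|v_k|^2+\frac{\eta_v}{\eta_u}\big(|A_k|^2+F_k\big)\Big\}$$
at the start of the window. We call the window *$Q$-admissible* if
$$\eta_u\le1/Q,\qquad \sigma\ge Q,\qquad Z\ln\sigma\le\sqrt\sigma,\qquad \eta_u^4\sigma\le1/Q.\tag{6}$$
The last condition is waived when $\tau=1$ and (S1) holds. For example, if $\eta_u=\eta_v=\eta$ is small and the weights are of order one, $\sigma$ may range from a constant to $\eta^{-4}/Q$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. There is a constant $Q$, depending only on $\delta,\lambda,\tau,\varsigma,\vartheta,\Lambda$ and the local learning problems, with the following property. Consider any $Q$-admissible window that starts after every device has taken at least $Q/\eta_v$ steps.*

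*(a) If all $w_k>0$ and (S1) holds, then some device $k$ has a local iterate $n$ in the window with*
$$\mathcal E_{k,n}>(1-\delta)\frac{\lambda w_k}{8\eta_vB_k^2\,n}.\tag{7}$$
*Under (S2), the same holds with probability at least $1-e^{-1/(Q\eta_v)}$, conditionally on the history before the window.*

*(b) Under full participation, if at least one $w_k>0$, then some local iterate $n$ in the window has*
$$\bar{\mathcal E}_n>(1-\delta)\frac{\lambda\big(\sum_k\pi_k\sqrt{w_k}\big)^2}{8\eta_v\,n\sum_k\pi_kB_k^2}.\tag{8}$$

*Proof:* See Appendix D.

In case 3 of Lemma 1, inequality (7) becomes
$$\boxed{\ \frac{F_k-F_k^*}{F_k^*}>(1-\delta)\,\frac{\lambda}{4\eta_v\,n}\ }\tag{9}$$
The right-hand side involves neither the data nor the architecture. If the values $F_k^*$ coincide, (8) gives the same bound for the global loss.

**Remark 1.** Let $\tau=1$ and $\eta_u\le1/Q$, let (S1) hold, and let every device be scheduled infinitely often. Then an admissible window starts at every round, so the bounds are exceeded infinitely often. In particular, under (b) the global gap is not $o(1/T)$ for any initialization satisfying the assumptions. For these models, the floor in [1, Theorem 1] can be neither deleted nor replaced by an $o(1/T)$ term. The threshold in (7) is also the same for ascending, uniform, and descending schedules.

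The analysis in [1] uses fixed smoothness constants $L_u,L_v$. Its Lemma 1 and its learning-rate conditions imply that each step satisfies
$$F_k^+\le F_k+\langle\nabla_uF_k,\Delta u\rangle+\langle\nabla_vF_k,\Delta v\rangle+\frac{|\Delta u|^2}{4\eta_u}+\frac{|\Delta v|^2}{\eta_v}.\tag{10}$$
The next result limits how long this regime can last.

**Proposition 1.** *Let Assumptions 1 and 2 and (S1) hold, and fix $w_0>0$. For sufficiently large $Q$, independent of the learning rates, the following holds. If (10) and $W_k(f)\ge w_0$ hold for all devices throughout a $Q$-admissible window, then some predictor in the window satisfies*
$$|V|^4\ge\tfrac12\lambda w_0\,\sigma\min_k\pi_k .$$
*Under (S2), this holds with the probability given in Theorem 1.*

*Proof:* See Appendix E.

**Remark 2.** Consider the square loss and an extractor ending in a linear layer with a bias. The Hessian in that bias is $V^\top V$, so $L_u$ is at least of order $|V|^2$, while [1] requires $\eta_uL_u\le1/4$. Take $\eta_u=\eta_v=\eta$ small and $Z=O(1)$. Unless some $W_k(f)$ falls below $w_0$, the smoothness and learning-rate conditions of [1] cannot both hold along the run for more than $O(\eta^{-3})$ steps.

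## IV. Tightness of the Lower Bound

### A. Attaining the Constant

Let every device hold two equally large classes, with targets $y=\pm1$ and the square loss. Assume that the devices have the same Bayes loss $F^*\in(0,1/2)$. Their data and class pairs are otherwise arbitrary. Put $\rho=\sqrt{1-2F^*}$.

For a device with positive class $c$ and negative class $c'$, let $\phi_k(x)=\mathbb E_k[y\mid x]/\rho$, using the empirical conditional mean. Let $e_\pm=(e_c\pm e_{c'})/\sqrt2$, where $(e_c)$ is the standard basis of $\mathbb R^C$. We use the extractor
$$h_k(x;a)=a\big(\phi_k(x)e_-+\rho e_+\big),\tag{11}$$
which has one trainable weight $a$. All devices start from $a=a_0$, $V=\xi_0e_-^\top$, and $b=0$, and $\Omega_0$ is the knowledge of these models.

**Theorem 2.** *Use (11) with full participation and any $\tau\ge1$. Then $F_k^*=F^*$, and the following runs satisfy Assumptions 1–3.*

*(a) For each $\delta\in(0,1)$ there is $\xi_\delta$, independent of the learning rates, with the following property. For every $\xi_0\ge\max\{\xi_\delta,\sqrt{\eta_v/\eta_u}\}$, all $a_0$ in some open interval give*
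$$1-\delta\le\frac{4\eta_v(n+n_0)}{\lambda F^*}\,\mathcal E_{k,n}\le1+\delta,\qquad n_0=\frac{\xi_0^4}{4\lambda\eta_v\rho^2(1-\rho^2)},$$
*for all $k$ and all $n$ with $n+n_0\le1/(2\lambda\eta_v\eta_u^2)$.*

*(b) For all $\eta_u,\eta_v\in(0,1]$, some initialization gives*
$$\lim_{n\to\infty}n\,\mathcal E_{k,n}=\frac{\lambda F^*}{4\eta_v}\quad\text{for all }k.$$
*Along this run, $|\Omega_{c,t}|=\Theta(t^{-1/4})$ for every class present.*

*Proof:* See Appendix F.

For small $\eta_u=\eta_v$, the range in (a) contains admissible windows of the kind used in Theorem 1. Hence the constant in (9) is optimal for every $\tau$. Part (b) shows that it is also optimal over an infinite horizon. That run uses a specially chosen initialization beyond the stability threshold, and we do not claim that it is typical.

### B. Breaking the Barrier by Scheduling Less Data

Consider two devices with scalar features $h_k=a_kx$, affine predictors, and the square loss. Device 1 holds six copies of $(1,+1)$, one copy of $(1,-1)$, and one copy of $(3,-1)$. Device 2 holds the same inputs with negated labels. Here $F_k^*=3/14$ is the Bayes loss and $F_k^0=3/8$. Thus Theorem 1 applies to every (S1) run satisfying Assumption 2, including full participation.

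**Theorem 3.** *In this instance, fix $\lambda>0$, $\tau\ge1$, and any sufficiently small learning rates. Schedule $\{1\},\{2\},\{1\},\{2\},\dots$, with $\Omega_0$ equal to the initial knowledge of device 2. For a nonempty open set of initial models, the weights stay bounded and both excess losses decay geometrically over all local iterates.*

*Proof:* See Appendix G.

**Remark 3.** The alternating schedule has constant total volume, but its class volumes oscillate. Therefore (S1) cannot be weakened to monotonicity of the total volume. Moreover, the weighted data volume maximized in [1] prefers full participation here for every choice of positive weights. The data are tuned to make an exact cancellation possible, so the example does not provide a general scheduling rule.

## V. Conclusion

For non-interpolating models satisfying Assumptions 1–3 and monotone schedules, KFL cannot sustain an excess loss below order $\lambda/(\eta_vn)$ over an admissible window. For the balanced two-class square loss, the optimal relative constant is $1/4$. Oscillating class volumes can remove the barrier.

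These results concern the training loss under the plain gradient steps (2). They locate a slow iterate within a window, which need not be the last iterate. Test accuracy, momentum, and interpolating models are outside their scope. The optimal rate for cross-entropy, and infinite horizons for $\tau>1$ or (S2), remain open.

## Appendix

### A. Proof of Lemma 1

Put $\varphi(s)=F_k(u,sv)$, and suppose that $\varphi''\le B^2$ on $[1,\infty)$. If $\varphi'(1)<0$, evaluating at $s=1-\varphi'(1)/B^2$ gives $F_k^*\le F_k-\varphi'(1)^2/(2B^2)$. Hence, in all cases,
$$-\langle v,\nabla_vF_k\rangle=-\varphi'(1)\le B\sqrt{2\mathcal E_k}.$$
For the square loss, $\varphi''=\|f\|_k^2$, which is bounded as $\mathcal E_k\to0$. For cross-entropy, a sample with $p=\operatorname{softmax}(sf)$ contributes $s^{-2}\operatorname{Var}_p(\ln p)\le\sum_cp_c\ln^2p_c\le C$. Thus (4) always holds with $w_k=0$ and some $B_k$.

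*Case 1.* Suppose that $\mathcal E_k\to0$ and $W_k(f)\to0$ along a sequence of models. The data set is finite, so every output is within $o(1)$ of its class mean.

If the distance between the two class means tends to zero along a subsequence, then $f$ is within $o(1)$ of a constant along it. Cross-entropy and the square root of the square loss are Lipschitz. This gives $F_k^*\ge F_k^0$, a contradiction.

Otherwise the class means eventually stay a fixed distance apart. For cross-entropy, the two classes are then eventually strictly linearly separable, and refitting the predictor gives $F_k^*=0$. For the square loss, compose $f$ with an affine map of bounded slope that sends the class means to their targets. The loss tends to zero, so again $F_k^*=0$. Both are contradictions.

*Case 2.* As $\mathcal E_k\to0$, the prediction at each input converges to its empirical label distribution. Since softmax is Lipschitz, the outputs at the two given inputs stay a fixed distance apart for either loss. This bounds $W_k(f)$ away from zero.

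*Case 3.* Let $f^\circ$ be the orthogonal projection of $y$ onto $\operatorname{span}\{1,f\}$. It is the output of a model with the same extractor, so its loss $F_k(f^\circ)$ lies in $[F_k^*,F_k(f)]$. Therefore
$$\|f-f^\circ\|_k^2=2F_k(f)-2F_k(f^\circ)\le2\mathcal E_k,\qquad q:=\|f^\circ\|_k^2=1-2F_k(f^\circ)\to1-2F_k^* .$$
The function $f^\circ$ has mean zero and $\langle f^\circ,y\rangle_k=q$. Its class means are therefore $\pm q$, and $W_k(f^\circ)=q-q^2$. Since $\sqrt{W_k}$ is a seminorm bounded by $\|\cdot\|_k$, we obtain $\|f\|_k^2\to1-2F_k^*$ and $W_k(f)\to2F_k^*(1-2F_k^*)$. ∎

### B. Proof of Lemma 2

Assumption 1 gives
$$\langle A,\nabla_AF_k\rangle=\langle V,\nabla_VF_k\rangle,\qquad \langle A,\nabla_AL_k\rangle=\langle h-\Omega_t,h\rangle_k .$$
Expanding $|A^+|^2$ and $|V^+|^2$ with (2) therefore yields
$$\lambda\langle h-\Omega_t,h\rangle_k=\frac{|V^+|^2-|V|^2-|\Delta V|^2}{2\eta_v}+\frac{|A|^2-|A^+|^2+|\Delta A|^2}{2\eta_u}.$$
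Telescoping over the steps of each device gives
$$\lambda{\sum}'\langle h-\Omega_t,h\rangle_k\le\sum_k\pi_k\Big(\frac{|V_k^{\rm end}|^2}{2\eta_v}+\frac{|A_k^{\rm start}|^2}{2\eta_u}\Big)+{\sum}'\frac{|\Delta u|^2}{2\eta_u}.\tag{12}$$

To bound the left-hand side from below, write
$$2\langle h-\Omega_t,h\rangle_k=\|h-\Omega_t\|_k^2+\big(\|h\|_k^2-\|\hat h\|_k^2\big)+\big(\|\hat h\|_k^2-\|\Omega_t\|_k^2\big).$$
We have $\|\hat h\|_k^2=W_k(\hat h)+\sum_c(D_{k,c}/D_k)|\Omega_{k,c,t+1}|^2$. Thus the last bracket sums to $\sum'W_k(\hat h)-\tau\sum_tI_t$.

For the middle bracket, the contributions of the first step of each round telescope on each device. Their weighted total is at least $-\varsigma^2$. Each of the other $\tau-1$ contributions in a round is at least $-2\varsigma\vartheta$ times the sum of $|\Delta u|$ over that round. Consequently,
$$2{\sum}'\langle h-\Omega_t,h\rangle_k\ge{\sum}'\big(\|h-\Omega_t\|_k^2+W_k(\hat h)\big)-\varsigma^2-\tau\sum_tI_t-2(\tau-1)\varsigma\vartheta{\sum}'|\Delta u|.$$
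Combining this with (12) proves (5). ∎

### C. Proof of Lemma 3

Fix a class that is present in the system and omit its index. Put $\bar\nu=\sum_k\pi_{k,c}$ and $x_t=|\Omega_{c,t}|^2\in[0,\varsigma^2]$. Let $y_t$ be the average of $|\Omega_{k,c,t+1}|^2$ with the weights in (3), and put $y_t=x_t$ if $\nu_t=0$. The class contributes $\nu_t(x_t-y_t)$ to $I_t$.

Jensen's inequality gives $x_{t+1}\le y_t$. For any $\gamma_t\ge0$, summation by parts then gives
$$\sum_{t<T}\gamma_t(x_t-y_t)\le\sum_{t<T}\gamma_t(x_t-x_{t+1})\le\varsigma^2\Big(\gamma_0+\sum_{0<t<T}(\gamma_t-\gamma_{t-1})_+\Big).\tag{13}$$
Under (S1), take $\gamma_t=\nu_t$. The right-hand side is at most $\varsigma^2\bar\nu$, and the values $\bar\nu$ sum to one over the classes.

Under (S2), take $\gamma_t=\mathbb E[\nu_t\mid\nu_t>0]\le\bar\nu$. This sequence changes at most $K-1$ times, so (13) is at most $K\varsigma^2\bar\nu$. Define $\tilde y_t$ like $y_t$, but using the devices' class means before the round. The remaining contribution is
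$$(\nu_t-\gamma_t)(x_t-\tilde y_t)+(\nu_t-\gamma_t)(\tilde y_t-y_t).\tag{14}$$
Both terms vanish when $\nu_t=0$.

Given the past and any positive value of $\nu_t$, the scheduled holders of the class form a uniform subset of its holders. The conditional mean of $\tilde y_t$ therefore does not depend on that value. By the choice of $\gamma_t$, the first term of (14) has mean zero given the past. Its absolute value is at most $\bar\nu\varsigma^2$. Summing these terms over classes and rounds defines $M_T$.

When $\nu_t>0$, equal shard sizes give $|\nu_t-\gamma_t|\le\bar\nu\le K\nu_t$. Hence the second term, summed over classes, is at most
$$2K\varsigma\sum_{k\in S_t}\pi_k\|\hat h-h^{\rm before}\|_k,$$
where $h^{\rm before}$ is the feature map before the round. Assumption 2 completes the proof. ∎

### D. Proof of Theorem 1

Fix a small $\varepsilon\in(0,1/2)$, and take $Q$ sufficiently large in terms of $\varepsilon$. Constants in $O(\cdot)$ depend only on the quantities listed in the theorem, and not on $\varepsilon$ or $Q$.

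Number the rounds of the window $0,\dots,T-1$. Let device $k$ take $n_k$ steps in it, and put $\sigma_k=\eta_vn_k$. Then $\sigma\le\max_k\sigma_k\le\sigma+\tau\le2\sigma$. Define
$$H=\eta_v{\sum}'\|h-\Omega_t\|_k^2,\qquad \hat H=\eta_v{\sum}'W_k(\hat h),\qquad U=\frac{\eta_v}{\eta_u^2}{\sum}'|\Delta u|^2 .$$

*Step 1: The balance inequality on the window.* We claim that
$$\frac\lambda2(H+\hat H)\le\frac12\sum_k\pi_k|V_k^{\rm end}|^2+\varepsilon\,(U+\sqrt\sigma).\tag{15}$$
Multiply (5) by $\eta_v$ and insert Lemma 3. The initial and constant terms total $O(Z)$, and $Z\le\sqrt\sigma/\ln Q$. The quadratic movement term is $\eta_uU/2\le U/(2Q)$.

The linear movement term is absent when $\tau=1$ and (S1) holds. Otherwise, Cauchy–Schwarz and (6) give
$$\eta_v{\sum}'|\Delta u|\le\eta_u\sqrt{2\sigma U}\le(\eta_u^4\sigma)^{1/4}(U+\sqrt\sigma)\le Q^{-1/4}(U+\sqrt\sigma).$$

Under (S2) it remains to bound $M_T$. Each round contains a local step, so $T\le2K\sigma/\eta_v$. For $\varepsilon'=\varepsilon/(\lambda\tau)$, the maximal Azuma inequality gives
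$$\Pr\big(\eta_vM_T>\varepsilon'\sqrt\sigma\big)\le\exp\Big(-\frac{\varepsilon'^2}{4K\varsigma^4\eta_v}\Big)\le e^{-1/(Q\eta_v)} .$$
Outside this event, (15) holds for large $Q$. The rest of the argument is deterministic.

*Step 2: Small excess loss limits predictor growth.* Suppose that (7) fails throughout the window. Let $j$ count a device's steps within the window, so that its total count is at least $j+Q/\eta_v$. At its $j$th iterate,
$$2\mathcal E_k\le\frac{m_k^2}{\eta_vj+Q},\qquad m_k^2=(1-\delta)\frac{\lambda w_k}{4B_k^2},\qquad 0\le j\le n_k.\tag{16}$$
For large $Q$, these losses are small enough to apply (4). Since $F_k(u,\cdot)$ is $(1+\varsigma^2)$-smooth, we also have $|\nabla_vF_k|^2\le2(1+\varsigma^2)\mathcal E_k$. Therefore
$$|v^+|^2-|v|^2=-2\eta_v\langle v,\nabla_vF_k\rangle+\eta_v^2|\nabla_vF_k|^2\le2(1+\varepsilon)\eta_vB_k\sqrt{2\mathcal E_k}.$$
Using (16) and $\sum_{i=1}^ji^{-1/2}\le2\sqrt j$, we obtain at the $j$th iterate
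$$1+|v|^2\le Z+g_k\sqrt{\eta_vj},\qquad g_k=4(1+\varepsilon)B_km_k.\tag{17}$$

*Step 3: The movement term is small.* Assumption 3, (16), and (17) give
$$\eta_v\sum_{j<n_k}|\nabla_uF_k|^2\le\Lambda m_k^2\,\eta_v\sum_{j<n_k}\frac{Z+g_k\sqrt{\eta_vj}}{\eta_vj+Q}=O(Z\ln\sigma+\sqrt\sigma)=O(\sqrt\sigma).$$
Since $|\nabla L_k|\le\vartheta\|h-\Omega_t\|_k$, the update (2) yields
$$U\le2\lambda^2\vartheta^2H+O(\sqrt\sigma).\tag{18}$$

*Step 4: Small predictors force a large knowledge loss.* Throughout the window, $W_k(f)\ge(1-\varepsilon)w_k$. The end of a round is at most $\tau$ steps away from any step in it. Put $Z_k=Z+g_k\sqrt\tau$. By (1) and (17), at step $j$ both $\|h-\Omega_t\|_k^2$ and $W_k(\hat h)$ are at least
$$\frac{(1-\varepsilon)w_k}{Z_k+g_k\sqrt{\eta_vj}} .$$
This expression decreases in $j$, so its sum dominates the corresponding integral. Using $\ln(1+x)\le\sqrt x$ and $Z\le\sqrt\sigma/\ln Q$,
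$$\int_0^{\sigma_k}\frac{ds}{Z_k+g_k\sqrt s}=\frac{2\sqrt{\sigma_k}}{g_k}-\frac{2Z_k}{g_k^2}\ln\Big(1+\frac{g_k\sqrt{\sigma_k}}{Z_k}\Big)\ge\frac{2\sqrt{\sigma_k}}{g_k}-\varepsilon\sqrt\sigma .$$
It follows that
$$\min\{H,\hat H\}\ge\sum_k\pi_k\frac{w_k\sqrt{\sigma_k}}{2B_km_k}-O(\varepsilon)\sqrt\sigma.\tag{19}$$

*Step 5: Contradiction.* Insert (17) and (18) into (15), move the $O(\varepsilon)H$ term to the left, and apply (19). This gives
$$\sum_k\pi_k\sqrt{\sigma_k}\Big(\frac{\lambda w_k}{2B_km_k}-2B_km_k\Big)\le O(\varepsilon)\sqrt\sigma .$$
By the definition of $m_k$, each bracket equals $2B_km_k\delta/(1-\delta)>0$. Since some $\sigma_k\ge\sigma$, the inequality is false for small $\varepsilon$. This proves (a).

For (b), all devices have the same step count. Put
$$X=\sum_k\pi_k|v_k|^2,\qquad B^2=\sum_k\pi_kB_k^2,\qquad w=\Big(\sum_k\pi_k\sqrt{w_k}\Big)^2 .$$
If (8) fails throughout the window, then (16) holds with $(\bar{\mathcal E},w,B)$ in place of $(\mathcal E_k,w_k,B_k)$. Each $\mathcal E_k\le\bar{\mathcal E}/\pi_k$ is then small. Cauchy–Schwarz, (1), and Assumption 3 give
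$$\sum_k\pi_kB_k\sqrt{2\mathcal E_k}\le B\sqrt{2\bar{\mathcal E}},\qquad \sum_k\pi_kW_k(h)\ge\frac{(1-\varepsilon)w}{X},\qquad \sum_k\pi_k|\nabla_uF_k|^2\le\frac{2\Lambda(1+X)\bar{\mathcal E}}{\min_k\pi_k}.$$
These are the three estimates used in Steps 2–4, now for a single device with squared predictor norm $X$. Step 5 gives the same contradiction. ∎

### E. Proof of Proposition 1

Inequality (15) used only Assumptions 1 and 2, the schedule condition, and admissibility, so it applies here. Substituting (2) into (10) gives
$$F_k^+\le F_k-\frac{3|\Delta u|^2}{4\eta_u}+\lambda\vartheta\|h-\Omega_t\|_k|\Delta u|\le F_k-\frac{|\Delta u|^2}{2\eta_u}+\eta_u\lambda^2\vartheta^2\|h-\Omega_t\|_k^2 .$$
Summing and using $F_k\ge0$ yields $U\le2Z+2\lambda^2\vartheta^2H$.

Let $R$ be the largest value of $|V|$ in the window, and put $\kappa=\lambda w_0\min_k\pi_k$. By (1), both $\lambda H$ and $\lambda\hat H$ are at least $\kappa\sigma/R^2$. If $8\varepsilon\lambda\vartheta^2\le1$, then (15) implies
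$$\frac{\kappa\sigma}{2R^2}\le\frac{R^2}2+3\varepsilon\sqrt\sigma .$$
For small $\varepsilon$, this rules out $R^4<\kappa\sigma/2$. ∎

### F. Proof of Theorem 2

The function $\phi_k$ has mean zero, norm one, and class means $\pm\rho$. The model can output the Bayes predictor $\rho\phi_k$, so $F_k^*=F^*$.

Suppose that all devices have the same $a$, with $V=\xi e_-^\top$ and $b=0$. Each device that holds class $c$ has class mean $\sqrt2\rho a\,e_c$. With $r=\xi a-\rho$, direct computation gives
$$\mathcal E_k=r^2/2,\qquad \nabla_aF_k=\xi r,\qquad \nabla_VF_k=ar\,e_-^\top,\qquad \nabla_bF_k=0 .$$
Let a bar denote the value at the start of the current round. Then $\nabla L_k=(1+\rho^2)a-2\rho^2\bar a$. Thus the common form of the models is preserved, and
$$\Delta a=-\eta_u\big(\xi r+\lambda(1-\rho^2)a+2\lambda\rho^2(a-\bar a)\big),\qquad \Delta\xi=-\eta_var .$$

Put $\beta=\lambda\rho(1-\rho^2)$ and define $z$ by $r=-\beta(1+z)/\xi^2$. Below, constants depend only on $\lambda,\tau,\rho$. Assume that $\xi_0$ is large, that $\eta_v\le\eta_u\xi_0^2$, and that $|z|\le1/2$ at all iterates so far.

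Then $r=O(\xi^{-2})$, $a=(\rho+r)/\xi>0$, and $0<\Delta\xi=O(\eta_v\xi^{-3})$. Consequently,
$$\xi(a-\bar a)=r-\bar r-\bar a(\xi-\bar\xi)=O(\xi^{-2}),\qquad \xi\Delta a=\eta_u\big(\beta z+O(\xi^{-2})\big).$$
In particular $a^+=O(1/\xi)$, and
$$r^+=r+\xi\Delta a+a^+\Delta\xi=r+\eta_u\beta z+O(\eta_u\xi^{-2}).$$
Since $(\xi^+)^2=\xi^2(1+O(\eta_v\xi^{-4}))$, there is a constant $C_0\ge1$ such that
$$\big|z^+-(1-\eta_u\xi^2)z\big|\le C_0\eta_u,\qquad \Delta(\xi^4)=4\eta_v\beta\rho\,(1+z)\big(1+O(\xi^{-2})\big).\tag{20}$$

*Part (a).* Take a small $\varepsilon>0$ and $\xi_0^2\ge C_0/\varepsilon$. The condition $|z_0|<\varepsilon$ defines an open interval of $a_0$. While $\eta_u\xi^2\le1$, inequality (20) preserves $|z|\le\varepsilon$, because
$$|z^+|\le(1-\eta_u\xi^2)\varepsilon+C_0\eta_u\le\varepsilon .$$
Hence $\xi_n^4=4\eta_v\beta\rho(n+n_0)(1+O(\varepsilon))$. As $4\beta\rho\le\lambda$, this is at most $\eta_u^{-2}$ in the stated range, which closes the induction. Finally,
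$$\mathcal E_{k,n}=\frac{\beta^2(1+z_n)^2}{2\xi_n^4}=\frac{\lambda(1-\rho^2)}{8\eta_v(n+n_0)}\big(1+O(\varepsilon)\big),$$
and $1-\rho^2=2F^*$.

*Part (b).* Fix a large $\xi_0\ge4C_0$ with $\eta_u\xi_0^2\ge4$. The quantity $\zeta_n=\xi_nz_n$ is a continuous function of $a_0$. We construct nested compact intervals such that, on the $n$th interval, $|\zeta_j|\le1$ for all $j\le n$ and $\zeta_n$ takes both values $\pm1$.

The first interval exists because $\zeta_0$ is a nonconstant affine function. At a point of the $n$th interval where $\zeta_n=\pm1$, inequality (20) and $\xi_{n+1}\ge\xi_n$ give
$$\mp\zeta_{n+1}\ge\eta_u\xi_n^2-1-C_0\eta_u\xi_n\ge\tfrac34\eta_u\xi_n^2-1\ge2 .$$
By continuity, $\zeta_{n+1}$ maps some compact subinterval onto $[-1,1]$. This completes the induction.

Choose $a_0$ in the intersection of the intervals. Then $|z_n|\le1/\xi_n$ for all $n$. By (20), $\xi_n\to\infty$, so $z_n\to0$ and $\xi_n^4\sim4\eta_v\beta\rho\,n$. The claimed limit follows, and $|\Omega_{c,t}|=\sqrt2\rho\,a_{\tau t}=\Theta(t^{-1/4})$.

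In both parts $a$ is bounded and $F_k^*$ is the Bayes loss, so Assumptions 1–3 hold. ∎

### G. Proof of Theorem 3

When device 1 is scheduled, it receives $\Omega_+=2a_2$ and $\Omega_-=a_2$. The mean of $x^2$ is $2$, so
$$\nabla L_1=2a_1-\tfrac18\big(6\cdot2a_2+4a_2\big)=2(a_1-a_2).$$
By symmetry, $\nabla L_2=2(a_2-a_1)$. Alternating KFL is therefore exactly block gradient descent, with $\tau$ steps per block, on
$$\Psi=\mathcal E_1+\mathcal E_2+\lambda(a_1-a_2)^2 .$$

Let $y_k^\circ$ be the Bayes predictor of device $k$. Then $\Psi=|P|^2/2$, where the polynomial map $P:\mathbb R^6\to\mathbb R^5$ has components
$$\sqrt{\tfrac78}\big(V_ka_k+b_k-y_k^\circ(1)\big),\quad \sqrt{\tfrac18}\big(3V_ka_k+b_k-y_k^\circ(3)\big)\quad(k=1,2),\qquad \sqrt{2\lambda}\,(a_1-a_2).$$
It has a zero with $a_1=a_2=1$. At this point, the derivatives in $(V_k,b_k)$ form two invertible $2\times2$ blocks and vanish in the last row. The last row has a nonzero derivative in $a_1$. Thus the Jacobian has full row rank.

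On a closed ball around this zero, $\nabla\Psi$ is therefore $L$-Lipschitz and $|\nabla\Psi|^2\ge2\mu\Psi$, for some $L,\mu>0$. We finish with the standard Polyak–Łojasiewicz argument [12].

Let $\eta_u,\eta_v\le1/L$ and $\eta=\min\{\eta_u,\eta_v\}$. Inside the ball, each step $\Delta$ lowers $\Psi$ by at least $L|\Delta|^2/2$. Consider the steps $\Delta_0,\dots,\Delta_{2\tau-1}$ of two consecutive rounds. At their starting point,
$$\sqrt{2\mu\Psi}\le|\nabla\Psi|\le\frac{|\Delta_0|+|\Delta_\tau|}{\eta}+L\sum_{j<\tau}|\Delta_j| .$$
Hence $\sum_j|\Delta_j|^2\ge c\,\Psi$ for a constant $c>0$, and $\Psi$ contracts by a fixed factor every two rounds.

Each step has length $O(\sqrt\Psi)$, so the total path length is $O(\sqrt{\Psi_{\rm initial}})$. A run started sufficiently near the zero therefore never leaves the ball. Since $\mathcal E_k\le\Psi$ and $\Psi$ is nonincreasing at every step, the theorem follows. ∎
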